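# Secure Distributed Source Coding with Several Receivers and Long Overheard Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several senders separately compress correlated sources while an eavesdropper with side information taps one of their links. This paper considers several legitimate receivers with different side information, each of which must recover all the sources. The sources arrive in independent frames of finitely many classes, the eavesdropper's side information consists of frames overheard independently at random, and regions are taken in the limit of long frames. For two receivers, each of which either overhears a frame or has a fixed noisy observation of it, the compression-equivocation region is determined exactly, for any number of senders and any finite-alphabet source distributions. The region is an explicit polyhedron and is attained by tensor codes. For every $n$ there is a source on which these codes give positive equivocation although the $n$-letter random-binning expression is zero. In the same model with any number of receivers, positive equivocation is possible exactly when it is possible for each receiver alone, the least leakage is found within a factor 1.59, and the region is found exactly when there is one class. For three receivers, a non-Shannon information inequality shows that the outer bound is not always tight.

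## 1 Introduction

A sensor that reports to a receiver holding correlated data can send less than its entropy, and what it leaves unsent may stay hidden from an eavesdropper. If the eavesdropper also has side information, the sensor gains by choosing a message that repeats what she already knows. With one sender and one receiver, an auxiliary random variable followed by random binning does this optimally. With two receivers, one message has to serve two different kinds of side information, and no general solution is known.

Salimi, Salmasizadeh and Aref [1] studied distributed compression with a separate equivocation for each tapped link. They proposed several receivers and several eavesdroppers as open extensions. We study these extensions for the side information typical of packet networks, where the eavesdropper, Eve, has overheard a random subset of the frames.

A small example shows what changes. A sender has two streams of uniform bits. Each of two receivers overhears a fraction $s$ of the frames of a different stream, and Eve overhears a fraction $t<s$ of both. With either receiver alone, equivocation $s-t$ is achievable. With both, we show that the optimum for long frames is exactly $(s-t)^2/s$.

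### 1.1 Related Works

Prabhakaran and Ramchandran [2] solved the problem with one sender and one receiver. Luh and Kundur [3] treated two links when Eve has no side information. Villard and Piantanida [5] found the region for two senders, one receiver and one tapped link. The bounds of [1], where either link may be tapped, do not match in general.

The closest earlier work is that of Gündüz, Erkip and Poor [4, Section V]. For one sender and several receivers, they bound the equivocation by the least single-receiver optimum and give the region in two degraded cases. They also state, without proof, a region for several eavesdroppers. For a related three-receiver broadcast problem, Nair and Yazdanpanah [6] showed that two-letter codes beat superposition coding on a product of erasure channels. They also used concavity in the erasure probability for an outer bound.

Several of our tools come from elsewhere. Encoding one array along different axes is the idea behind product-matrix storage codes [7], and layering erasure codes goes back to priority encoding [8]. Multilinear extensions of submodular functions, and the rounding argument in corollary 4.4, come from submodular optimization [9]. Continuous submodular bounds also appear in bipartite secret sharing [10].

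### 1.2 Our Contribution

We give inner and outer bounds that separate the problem into two parts: a choice of Slepian-Wolf rates for each receiver, and a choice of one function for each link. The main result, theorem 3, shows that these bounds coincide for two receivers that either overhear a frame or observe it through a fixed channel. The converse holds for every frame length, and achievability holds as the frame length grows. No degradedness between the receivers, or between a receiver and Eve, is assumed.

Section 2 introduces the model. Section 3 states the bounds and the exact region. Section 4 gives further exact regions, the failure of finite-letter binning, and the results for more than two receivers. Section 5 concludes, and the theorems and lemmas are proved in the appendix.

## 2 Generalized Model

There are $L$ senders, $K$ receivers and $m$ classes of frames. Class $j$ has an arbitrary finite-alphabet source $A_j=(A_{1j},\dots,A_{Lj})$. A *frame* of class $j$ consists of $T$ i.i.d. samples of $A_j$, and sender $\ell$ observes their components $A_{\ell j}$.

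A block $X$ contains $n$ frames of each class, all independent. We write $X_\ell$ for the part observed by sender $\ell$, and $X_{\ell,S}$ for its restriction to a set $S$ of frames. The vector $x(S)\in[0,1]^m$ lists the number of frames of each class in $S$, divided by $n$. Logarithms are to base 2.

For each frame of class $j$, receiver $k$ has a state $\sigma$ drawn from a distribution $\pi_{kj}$ on a finite set. His states are independent over frames and independent of $X$. He observes the state, together with the output of a memoryless channel applied to the $T$ samples. This channel may depend on $(k,j,\sigma)$, and $B_{kj\sigma}$ denotes its finite-valued output for one sample.

When tapping link $\ell$, Eve misses each frame of class $j$ with probability $e_{\ell j}$, independently over frames and independently of $X$. She knows the remaining frames and their positions, and this is her side information $E_\ell$. We put $e_\ell=(e_{\ell1},\dots,e_{\ell m})$. The senders know all the distributions, but neither the states nor Eve's positions.

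If one frame of each class is regarded as a letter, this is a finite memoryless source. For $L=2$, $K=1$ and $e_1=e_2$, it is an instance of the model in [1].

***Definition 1***: A code consists of $L$ stochastic encoders, with independent private randomness, that map $X_\ell$ to a message $F_\ell\in\{1,\dots,M_\ell\}$, and $K$ decoders. Decoder $k$ estimates $X$ from all the messages and his own side information. An error occurs if any decoder is wrong.

***Definition 2***: A real tuple $(R_\ell,\Delta_\ell)_{\ell\le L}$ is achievable at frame length $T$ if, for every $\varepsilon>0$, there are $n$ and a code with error probability below $\varepsilon$ such that

$$\log M_\ell\le nT(R_\ell+\varepsilon),\qquad H(X_\ell|F_\ell,E_\ell)\ge nT(\Delta_\ell-\varepsilon)$$

for all $\ell$. These tuples form $\mathcal R_T$. The *long-frame region* $\mathcal R$ is the closure of $\bigcup_T\mathcal R_T$.

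We describe each equivocation by the corresponding permitted *leakage*

$$\Lambda_\ell=\sum_j e_{\ell j}H(A_{\ell j})-\Delta_\ell .$$

There is one eavesdropper per link unless stated otherwise. When a link has several, they do not collude, and each has her own vector $e$ and her own equivocation.

## 3 Secure Compression of Sources for Several Receivers

An *allocation* assigns Slepian-Wolf rates [13] to each receiver, class and state. It consists of numbers $\alpha_\ell(k,j,\sigma)\ge0$ with

$$\sum_{\ell\in\mathcal L}\alpha_\ell(k,j,\sigma)\ge H(A_{\mathcal Lj}|A_{\mathcal L^cj},B_{kj\sigma})\quad\text{for all }\mathcal L\subseteq\{1,\dots,L\}. \tag{1}$$

Different receivers may use different rates. The *demand* of receiver $k$ on sender $\ell$ is the following concave function of $x\in[0,1]^m$:

$$\begin{aligned}W_{\ell k}(x)&=\max\Big\{\sum_{j,\sigma}\alpha_\ell(k,j,\sigma)z_{j\sigma}:\ 0\le z_{j\sigma}\le\pi_{kj}(\sigma),\ \sum_\sigma z_{j\sigma}\le x_j\Big\}\\&=\sum_j\int_0^\infty\min\big(x_j,\ \pi_{kj}\{\sigma:\alpha_\ell(k,j,\sigma)>\theta\}\big)\,d\theta .\end{aligned}\tag{2}$$

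The second line follows by filling the states in decreasing order of $\alpha_\ell$.

We need two classes of continuous functions from $[0,1]^m$ to $[0,\infty)$.

A function $f$ has *diminishing returns* if it is nondecreasing and $f(x+d)-f(x)\ge f(y+d)-f(y)$ whenever $x\le y$ and $d\ge0$ coordinatewise. Taking $y=x+d$ shows that $f$ is concave along every line with a nonnegative direction.

A function $\rho$ is *representable* if, for every $\delta>0$ and all large $n$, there is a finite list of matrices $M$ over finite fields $\mathbb F_M$, with weights $\eta_M\ge0$ and with each column assigned to a frame, such that

$$\Big|\sum_M\eta_M\operatorname{rank}(M_S)-n\rho(x(S))\Big|\le n\delta\quad\text{for every nonempty }S. \tag{3}$$

Here $M_S$ consists of the columns assigned to frames in $S$.

***Theorem 1 (inner bound)***: Take an allocation and representable functions $\rho_\ell\ge\max_kW_{\ell k}$. A tuple belongs to $\mathcal R$ if, for all $\ell$,

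$$R_\ell\ge\max_kW_{\ell k}(\mathbf 1),\qquad \Lambda_\ell\ge\rho_\ell(e_\ell). \tag{4}$$

Moreover, its distance from $\mathcal R_T$ tends to zero as $T\to\infty$.

***Theorem 2 (outer bound)***: For every tuple in $\mathcal R$ there are an allocation and functions $f_\ell\ge\max_kW_{\ell k}$ with diminishing returns such that, for all $\ell$,

$$R_\ell\ge\max_kW_{\ell k}(\mathbf 1),\qquad \Lambda_\ell\ge f_\ell(e_\ell). \tag{5}$$

Both theorems also hold with finitely many eavesdroppers on each link, with one function serving all the eavesdroppers of that link.

Our codes are built from *pieces*. A piece is a triple $I=(j,r,s)$, where $j$ is a class and $0\le r<s\le1$. It stands for the erasure-code syndromes numbered $rn$ to $sn$ across the frames of class $j$. Put

$$v_I(x)=\frac{\min(x_j,s)}{s-r},\qquad u_I(x)=\frac{\min(x_j,s)-\min(x_j,r)}{s-r}\in[0,1].$$

***Lemma 1***: Nonnegative combinations of representable functions are representable. So are nonnegative constants, the functions $\min(x_j,s)$ with $0\le s\le 1$, and, for any pieces $I_1,\dots,I_N$,

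$$\sum_{b=1}^N v_{I_b}(x)-\prod_{b=1}^N u_{I_b}(x). \tag{6}$$

Now let $K=2$, and suppose that each receiver has two states. Receiver $k$ overhears a frame of class $j$ completely with probability $1-p_{kj}$. Otherwise he observes it through a fixed channel with output $B_{kj}$, which may be constant. Let $q_j=\min(p_{1j},p_{2j})$.

In each class, receiver $k$ has a *long piece* $(j,0,p_{kj})$ and a *short piece* $(j,q_j,p_{kj})$. A piece is omitted if its interval is empty, and the two are counted separately even when $q_j=0$.

***Theorem 3 (exact region)***: For two such receivers and one eavesdropper per link, $\mathcal R$ is the set of tuples for which there are nonnegative numbers $a_{\ell kj}$, $c_{\ell j}$ and $\mu_\ell(I,I')$ satisfying the following conditions. Here $I$ ranges over the pieces of receiver 1, and $I'$ over those of receiver 2.

1. For all $k,j,\mathcal L$, we have $\sum_{\ell\in\mathcal L}a_{\ell kj}\ge H(A_{\mathcal Lj}|A_{\mathcal L^cj},B_{kj})$. For all $\ell,k,j$, we have $c_{\ell j}\le a_{\ell kj}$.
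2. Each row sum and column sum of $\mu_\ell$ is at most the *mass* of the corresponding piece. The mass is $(a_{\ell kj}-c_{\ell j})p_{kj}$ for a long piece and $c_{\ell j}(p_{kj}-q_j)$ for a short piece.
3. For all $\ell$ and $k=1,2$,

$$R_\ell\ge\sum_ja_{\ell kj}p_{kj}, \tag{7}$$

$$\Lambda_\ell\ge\sum_j\Big[\sum_{k=1}^2a_{\ell kj}\min(e_{\ell j},p_{kj})-c_{\ell j}\min(e_{\ell j},q_j)\Big]-\sum_{I,I'}\mu_\ell(I,I')\,u_I(e_\ell)\,u_{I'}(e_\ell). \tag{8}$$

All the conditions are linear in the unknowns, so $\mathcal R$ is a polyhedron.

The last term of (8) is the gain from tensor coding. The sender arranges syndromes for receiver 1 in the columns of one array and syndromes for receiver 2 in the rows of another, and sends the difference. Eve's overheard frames restrict the columns of the first array to a subspace of relative dimension $u_I$, and the rows of the second to a subspace of relative dimension $u_{I'}$. Whichever frames she heard, the two resulting spaces of arrays intersect in relative dimension $u_Iu_{I'}$. This common part cancels in the difference and does not leak. Generic subspaces of the same sizes would intersect only in relative dimension $[u_I+u_{I'}-1]^+$.

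An optimal $\mu_\ell$ is obtained by sorting. Drop the index $\ell$ and fix $x$. Lay the pieces of receiver $k$ end to end on $[0,\infty)$ in decreasing order of $u_I(x)$, each on an interval whose length is its mass. Let $\bar u_k(\theta;x)$ equal $u_I(x)$ on the interval of $I$, and zero beyond the last piece. Taking $\mu(I,I')$ to be the length of the overlap of the two intervals satisfies condition 2 and gives

$$\sum_{I,I'}\mu(I,I')u_I(x)u_{I'}(x)=\int_0^\infty\bar u_1(\theta;x)\,\bar u_2(\theta;x)\,d\theta. \tag{9}$$

The next lemma is the main step of the converse.

***Lemma 2***: Let $a_{kj}\ge0$ and $c_j=\min(a_{1j},a_{2j})$, and put

$$W_k(x)=\sum_ja_{kj}\min(x_j,p_{kj}),\qquad C(x)=\sum_jc_j\min(x_j,q_j). \tag{10}$$

If $f$ has diminishing returns and $f\ge\max(W_1,W_2)$, then for all $x$,

$$f(x)\ge\Phi(x):=W_1(x)+W_2(x)-C(x)-\int_0^\infty\bar u_1(\theta;x)\,\bar u_2(\theta;x)\,d\theta .$$

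***Corollary 3.1***: In theorem 3, let $L=1$, let every $B_{kj}$ be constant, and put $h_j=H(A_j)$. The largest equivocation in $\mathcal R$ is

$$\sum_jh_j\big[e_j-\max(p_{1j},p_{2j})\big]^++\int_0^\infty\bar u_1(\theta;e)\,\bar u_2(\theta;e)\,d\theta ,$$

where only the short pieces are used, with masses $h_j|p_{1j}-p_{2j}|$. It is attained at the minimum rate $\max_k\sum_jh_jp_{kj}$.

Indeed, $a_{kj}=c_j=h_j$ achieves this value. Every allocation has demands at least as large as those of this choice, so theorem 2 and lemma 2 give the converse.

## 4 Special Cases

For a given allocation, let $\widehat W_\ell$ be the least concave function on $[0,1]^m$ that majorizes $\max_kW_{\ell k}$. It is piecewise affine and nondecreasing, and it vanishes at $0$.

***Case 1. One class or one receiver***: Here the receivers may have arbitrary states and channels.

***Corollary 4.1***: Let $m=1$ or $K=1$, and allow finitely many eavesdroppers on each link. A tuple belongs to $\mathcal R$ if and only if, for some allocation and all $\ell$, we have $R_\ell\ge\max_kW_{\ell k}(\mathbf 1)$ and the permitted leakage to each eavesdropper on link $\ell$ with vector $e$ is at least $\widehat W_\ell(e)$.

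For $K=1$, we have $\widehat W_\ell=W_{\ell1}$. For $m=1$, each $f_\ell$ in theorem 2 is concave. In both cases, therefore, $f_\ell\ge\widehat W_\ell$. In both cases $\widehat W_\ell$ is also a nonnegative combination of functions $\min(x_j,s)$, so theorem 1 applies. This proves the corollary.

The corollary shows that the region stated in [4, Corollary 5.3] is too small. That region uses one auxiliary variable $U$ and gives each eavesdropper the equivocation $[H(X|U,E)-H(X|U,B)]^+$, where $X$ is one letter and $B$ is the receiver's side information.

To see this, take one sender, one class and one receiver, and let a sample be two uniform bits. The receiver sees neither bit, the first bit or both bits, each with probability $1/3$ per frame. The least demand is $\min(x,1/3)+\min(x,2/3)$. Eavesdroppers with $e=1/2$ and $e=1$ can therefore be given equivocations approaching $\Delta'=1/6$ and $\Delta''=1$ simultaneously.

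On the other hand, if $H(X|U)=Th$ for one frame, then $0\le h\le2$ and $H(X|U,B)\ge T(2h-1)/3$. The stated region thus requires $\Delta'\le(2-h)/6$ and $\Delta''\le(h+1)/3$. Hence it requires $2\Delta'+\Delta''\le1$, whereas our point gives $4/3$.

***Case 2. Receivers that overhear different classes***: Take one sender and two classes of uniform bits. Receiver $k$ overhears frames of class $k$ with probability $s$ and has no other side information. Eve overhears frames of both classes with probability $t$, where $0<t<s$.

***Corollary 4.2***: The largest equivocation in $\mathcal R$ is $(s-t)^2/s$. Moreover, for every $n$ there are $s,t$ and a finite $T$ for which positive equivocation is achievable, although the $n$-letter random-binning expression

$$\max_U\Big[H(X|U,E)-\max_kH(X|U,B_k)\Big]^+ \tag{11}$$

is zero. Here $X$ has $n$ frames of each class, $B_k$ is the whole side information of receiver $k$, and $U-X-(B_1,B_2,E)$ is a Markov chain.

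For the first claim, apply corollary 3.1. Each receiver has one short piece, with mass $s$ and $u_I(e)=(s-t)/s$.

For the second claim, let $\Sigma$ be the sum of $H(X_i|U)$ over the $2n$ frames $X_i$. Subadditivity of entropy gives $\min_kI(X;B_k|U)\le s\Sigma/2$. Keeping only the events where Eve hears exactly one frame gives $I(X;E|U)\ge t(1-t)^{2n-1}\Sigma$. For $s=1/(6n)$ and $t=1/(8n)$,

$$t(1-t)^{2n-1}\ge\frac{3}{32n}>\frac s2 .$$

So (11) vanishes for every $T$, while the achievable equivocation tends to $s/16>0$ as $T\to\infty$.

The upper bound of [4] is at least $s-t$ in this case, since $U$ can be the class that the receiver never hears. That bound is therefore not tight.

***Case 3. Any number of receivers***: Now $L,K,m$ and the receivers' states and channels are all arbitrary. Fix a link $\ell$, and let

$$\beta_{kj}=\pi_{kj}\{\sigma:\ I(A_{\ell j};A_{\{\ell\}^cj},B_{kj\sigma})=0\}.$$

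***Corollary 4.3***: Some tuple in $\mathcal R$ has $\Delta_\ell>0$ if and only if every receiver $k$ has a class $j(k)$ with $e_{\ell j(k)}>\beta_{kj(k)}$. In particular, positive equivocation is possible for all receivers together if and only if it is possible for each receiver alone.

Put $h_j=H(A_{\ell j})$. If the condition fails for receiver $k$, then (1) and (2) give $W_{\ell k}(e_\ell)\ge\sum_je_{\ell j}h_j$, so $\Delta_\ell\le0$.

Suppose that the condition holds. Allocate the rate $H(A_{\ell j}|A_{\{\ell\}^cj},B_{kj\sigma})$ to sender $\ell$. Allocate $H(A_{\ell'j})$ to every other sender $\ell'$, who uses $\rho_{\ell'}(x)=\sum_jH(A_{\ell'j})x_j$. Let $I_k=(j(k),\beta_{kj(k)},1)$. By (2), for all small $\gamma>0$ and all $k$,

$$W_{\ell k}(x)\le\sum_jh_jx_j-\gamma u_{I_k}(x)\le\sum_jh_jx_j-\gamma\prod_{k'}u_{I_{k'}}(x)=:\rho_\ell(x).$$

Each $v_{I_k}$ is a multiple of $x_{j(k)}$, and $h_{j(k)}>0$ because $\beta_{kj(k)}<1$. For small $\gamma$, the function $\rho_\ell$ is therefore $\gamma$ times a function (6) plus a linear function with nonnegative coefficients. Theorem 1 gives $\Delta_\ell=\gamma\prod_ku_{I_k}(e_\ell)>0$.

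***Corollary 4.4***: Let $\kappa_K=1-(1-1/K)^K$, so that $1/\kappa_K<1.59$. For every allocation, the tuples with $R_\ell\ge\max_kW_{\ell k}(\mathbf1)$ and $\Lambda_\ell\ge\widehat W_\ell(e_\ell)$ belong to $\mathcal R$. Conversely, every tuple in $\mathcal R$ satisfies, for some allocation, the same rate bounds and $\Lambda_\ell\ge\kappa_K\widehat W_\ell(e_\ell)$.

For achievability, take $\rho_\ell$ to be the affine function that equals $\widehat W_\ell$ on a full-dimensional cell containing $e_\ell$. It majorizes $\widehat W_\ell$, and its coefficients and constant term are nonnegative, so it is representable.

For the converse, each demand is concave. Hence there are points $x^k$ and a probability vector $\lambda$ with $e_\ell=\sum_k\lambda_kx^k$ and $\widehat W_\ell(e_\ell)=\sum_k\lambda_kw_k$, where $w_k=W_{\ell k}(x^k)$. Extend $f_\ell$ to the nonnegative orthant by truncating each coordinate at 1, which preserves diminishing returns. Let $\xi_k$ be independent Bernoulli variables with means $\lambda_k$. Concavity along each $x^k$ and monotonicity give

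$$f_\ell(e_\ell)\ge\mathbb E f_\ell\Big(\sum_k\xi_kx^k\Big)\ge\mathbb E\max_k\xi_kw_k=\int_0^\infty\Big[1-\prod_{k:w_k>\theta}(1-\lambda_k)\Big]d\theta .$$

With $y=\sum_{k:w_k>\theta}\lambda_k$, the integrand is at least $1-(1-y/K)^K\ge\kappa_Ky$. Integration proves the claim.

***Case 4. Three receivers***: Diminishing returns alone do not give a tight converse beyond two receivers.

***Corollary 4.5***: There is an instance with one sender, two classes and three receivers of the kind used in theorem 3 for which the outer bound of theorem 2 is not tight.

Let each sample be four uniform bits, let $e=(1/4,3/4)$, and take the following receivers.

- Receiver 1 knows class 2 and nothing of class 1.
- Receiver 2 overhears class 1 with probability $1/2$ and otherwise knows two bits of each sample. He knows one bit of each sample of class 2.
- Receiver 3 knows class 1. He overhears class 2 with probability $1/2$ and otherwise knows nothing of it.

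Their least demands are $4x_1$, $\ 2\min(x_1,\frac12)+3x_2$ and $4\min(x_2,\frac12)$. Write $f_{ab}=f(a/2,b/2)$. The cellwise bilinear interpolation of

$$(f_{ab})_{a,b=0}^2=\begin{pmatrix}0&2&3\\2&3&4\\4&4&4\end{pmatrix}$$

has diminishing returns, majorizes the three demands, and equals 3 at $e$. These values are the ranks of the Vámos polymatroid. Theorem 2 therefore permits leakage 3.

The Zhang-Yeung inequality [12] states that any four finite random variables satisfy

$$2I(P;P')\le I(Q;Q')+I(Q;P,P')+3I(P;P'|Q)+I(P;P'|Q').$$

For an actual code, split each class into two groups of frames by independent fair coins. Let $P,P'$ be the data in the two groups of class 1, and $Q,Q'$ those of class 2. With $\varphi$ as defined in (13) of the appendix, disjoint sets of frames satisfy

$$\tfrac1TI(X_{S_1};X_{S_2}|X_{S_3},F)=\varphi((S_1\cup S_3)^c)+\varphi((S_2\cup S_3)^c)-\varphi(S_3^c)-\varphi((S_1\cup S_2\cup S_3)^c).$$

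Apply the inequality conditionally on $F$, average over the coins, and pass to the limit function $f$ constructed in the proof of theorem 2. The result is

$$8f_{11}+3f_{02}\ge4f_{12}+f_{21}+f_{20}+5f_{01}.$$

The demands force $f_{12},f_{21},f_{20}\ge4$, $f_{01}\ge2$ and $f_{02}\ge3$. Hence $8(f_{11}+f_{02})\ge49$. Concavity in each coordinate now gives

$$\Lambda\ge f(e)\ge\tfrac14(f_{01}+f_{02}+f_{11}+f_{12})\ge3+\tfrac1{32}.$$

## 5 Conclusion

Secure distributed compression with several receivers was studied against an eavesdropper who overhears long frames. For two receivers that either overhear a frame or observe it through a fixed channel, the whole region was found for any number of senders. Tensor codes attain it, and no random-binning expression with a fixed number of letters can even decide whether secrecy is possible. For any number of receivers, a criterion for positive equivocation, a constant-factor approximation of the leakage and the exact region for one class were obtained.

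The exact region at a fixed frame length is not determined here. Neither is the region for three or more receivers with several classes, where non-Shannon inequalities enter. Arbitrary noisy side information at Eve, which [1] allows, is outside our model.

## Appendix: Proofs

### Proof of Lemma 1

Nonnegative combinations are represented by joining the lists of matrices and scaling the weights. A constant $c$ is represented by one all-ones row, with one column per frame and weight $cn$.

Choose $n$ distinct elements of a finite field, and let $V_s$ be the $\lfloor sn\rfloor\times n$ Vandermonde matrix on them. Any $\nu$ of its columns have rank $\min(\nu,\lfloor sn\rfloor)$, and for $r\le s$ its first $\lfloor rn\rfloor$ rows form $V_r$. Assigning its columns to the frames of class $j$, with weight 1, represents $\min(x_j,s)$.

For (6), write $I_b=(j_b,r_b,s_b)$, $\ g_b=\lfloor s_bn\rfloor-\lfloor r_bn\rfloor$ and $G=\prod_bg_b$. We define a linear map whose input is a list of arrays $Z_b$ of size $n\times(G/g_b)$. Row $i$ of $Z_b$ is assigned to the $i$-th frame of class $j_b$.

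The map computes each $V_{s_b}Z_b$ and outputs its first $\lfloor r_bn\rfloor$ rows. It reads the other $g_b$ rows as a tensor $\Theta_b\in\mathbb F^{g_1}\otimes\dots\otimes\mathbb F^{g_N}$, with the row index as the $b$-th index and the column index running over the remaining indices. It also outputs $\Theta_b-\Theta_1$ for $b\ge2$.

Restrict the input to a set $S$ containing $\nu_b$ frames of class $j_b$. The products $V_{s_b}Z_b$ then range independently over all arrays whose columns lie in a subspace of dimension $\min(\nu_b,\lfloor s_bn\rfloor)$. The vectors of that subspace whose first $\lfloor r_bn\rfloor$ entries vanish form a space $Y_b\subseteq\mathbb F^{g_b}$, with

$$\dim Y_b=\min(\nu_b,\lfloor s_bn\rfloor)-\min(\nu_b,\lfloor r_bn\rfloor).$$

The output vanishes exactly when all the initial rows vanish and all the $\Theta_b$ are equal. The possible common values are the tensors whose fibres along axis $b$ lie in $Y_b$ for every $b$. These form $Y_1\otimes\dots\otimes Y_N$. The restricted map therefore has rank

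$$\sum_b\frac G{g_b}\min(\nu_b,\lfloor s_bn\rfloor)-\prod_b\dim Y_b .$$

After division by $G$, this differs from (6) at $x(S)$ by $O(1/n)$, uniformly in $S$. The weight $n/G$ gives (3). ∎

### Proof of Theorem 1

Fix a small $\delta>0$. Put $D=m+\max_{\ell,k}\sum_{j,\sigma}\alpha_\ell(k,j,\sigma)$ and $\delta'=(D+2)\delta$. Choose and fix $n$ so large that:

- each $\rho_\ell+\delta'$ has a representation (3), whose weighted rank on $S$ we denote by $r_\ell(S)$;
- the set $S$ missed by each eavesdropper on link $\ell$ satisfies $\mathbb E\rho_\ell(x(S))\le\rho_\ell(e)+\delta$, where $e$ is her vector;
- with probability at least $1-\delta$, for all $k,j,\sigma$, at most $n(\pi_{kj}(\sigma)+\delta)$ frames of class $j$ have state $\sigma$ at receiver $k$.

Call the states *regular* when the last event holds.

*Encoding.* For each matrix $M$ of sender $\ell$, let $d_M=\lceil T\eta_M/\log|\mathbb F_M|\rceil$. For each column of $M$, draw an independent uniformly random function from the sender's part of the assigned frame to $\mathbb F_M^{d_M}$. Stack the values of these functions as the rows of an array $Z_M$. The sender computes the list $(MZ_M)_M$ and randomly bins it into $\lceil nT(R_\ell+\delta')\rceil$ bits, which form $F_\ell$.

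*Leakage.* For any choice of the functions, once the frames outside $S$ are fixed, the list takes at most $2^{Tr_\ell(S)+O(1)}$ values. The $O(1)$ term does not depend on $T$. Hence

$$\frac1{nT}I(X_\ell;F_\ell|E_\ell)\le\rho_\ell(e_\ell)+\delta'+2\delta+O(1/T).$$

*Decoding.* Receiver $k$ looks for the unique block that agrees with all the messages and in which every frame is jointly typical with his observation. The true block passes this test with probability tending to one as $T\to\infty$.

Fix regular states, and let $(j_i,\sigma_i)$ be the class and state of frame $i$. For a competing block, let $S_\ell$ be the set of frames in which the part of sender $\ell$ is wrong. By the standard bound on conditionally typical sequences and by (1), the number of typical competitors with given $S_1,\dots,S_L$ is at most

$$\prod_{\ell:S_\ell\ne\emptyset}2^{T\sum_{i\in S_\ell}(\alpha_\ell(k,j_i,\sigma_i)+\delta)}\le\prod_{\ell:S_\ell\ne\emptyset}2^{nT(W_{\ell k}(x(S_\ell))+D\delta)}. \tag{12}$$

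For the inequality, count the frames of $S_\ell$ of each type $(j,\sigma)$ and divide by $n$. By regularity, reducing each of these numbers by at most $\delta$ makes them feasible in (2).

For such a competitor, the difference between its array $Z_M$ and the true array has independent uniform rows on $S_\ell$ and zero rows elsewhere. If $S_\ell\ne\emptyset$, the probability that it produces the same $F_\ell$ is therefore at most

$$2^{-Tr_\ell(S_\ell)}+2^{-nT(R_\ell+\delta')}\le2\cdot2^{-nT(W_{\ell k}(x(S_\ell))+(D+1)\delta)}.$$

These events are independent across senders. Multiplying by (12) and summing over the finitely many choices of $(S_\ell)_\ell$ gives a quantity that tends to zero as $T\to\infty$. Thus, for all large $T$, some choice of the functions has error probability at most $2\delta$.

*Removing the remaining errors.* Fix such a $T$ and code. By Fano's inequality, the conditional entropy of $X$ at each receiver is at most $nT\varepsilon(\delta)$, where $\varepsilon(\delta)\to0$ as $\delta\to0$, uniformly in $n$ and $T$. Apply the code to many independent blocks, and let each sender append a random bin index of all its data at rate $\varepsilon(\delta)+\delta$.

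By random binning [13, 14], the error probability of every receiver now tends to zero with the number of blocks. Each rate and leakage grows by at most $\varepsilon(\delta)+\delta$. Since $\delta$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 2

Take a sequence of codes approaching the tuple, with error probabilities tending to zero. Both $n$ and $T$ may vary along the sequence.

*The functions $f_\ell$.* For each code, define

$$\varphi_\ell(S)=\tfrac1TI(X_{\ell,S};F_\ell|X_{\ell,S^c})=\tfrac1T\big[H(F_\ell|X_{\ell,S^c})-H(F_\ell|X_\ell)\big]. \tag{13}$$

For $i\notin S$, independence of the frames gives

$$\varphi_\ell(S\cup\{i\})-\varphi_\ell(S)=\tfrac1TI(X_{\ell,\{i\}};F_\ell,X_{\ell,S^c\setminus\{i\}}).$$

This increment lies in $[0,h]$, where $h=\max_{\ell,j}H(A_{\ell j})$, and it does not increase as $S$ grows.

Let $S_x$ contain each frame of class $j$ independently with probability $x_j$. Then $\frac1n\mathbb E\varphi_\ell(S_x)$ vanishes at $x=0$. Its partial derivatives are averages of the above increments, so they lie in $[0,h]$ and are nonincreasing in every coordinate. By the Arzelà-Ascoli theorem, these functions converge uniformly along a subsequence to functions $f_\ell$ with diminishing returns and $f_\ell(0)=0$.

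Given $X_{\ell,S^c}$, the other senders' parts of the frames in $S^c$ are independent of $(X_{\ell,S},F_\ell)$. Therefore $I(X_\ell;F_\ell|E_\ell)=T\,\mathbb E\varphi_\ell(S_{e_\ell})$. Also $\log M_\ell\ge I(X_\ell;F_\ell)$. In the limit,

$$\Lambda_\ell\ge f_\ell(e_\ell),\qquad R_\ell\ge f_\ell(\mathbf1).$$

The leakage inequality holds for every eavesdropper on link $\ell$. It remains to find an allocation with $W_{\ell k}\le f_\ell$.

*A cut-set inequality.* Fix $k$. Let $\Omega$ be the set of pairs $\omega=(j,\sigma)$ with $\pi(\omega):=\pi_{kj}(\sigma)>0$, and let $H_\omega(\mathcal L)$ be the right side of (1). For $z\in\prod_\omega[0,\pi(\omega)]$ and $Q\subseteq\Omega$, put

$$g_\ell(z)=f_\ell\Big(\big(\textstyle\sum_\sigma z_{j\sigma}\big)_j\Big),\qquad G_\ell(Q)=g_\ell(\pi\mathbf 1_Q).$$

The set function $G_\ell$ is submodular and $H_\omega$ is supermodular. Both are nondecreasing and vanish on the empty set. We claim that, for all $Q_1,\dots,Q_L\subseteq\Omega$,

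$$\sum_\ell G_\ell(Q_\ell)\ge\sum_\omega\pi(\omega)H_\omega(\{\ell:\omega\in Q_\ell\}). \tag{14}$$

Let $S_\ell$ be the random set of frames whose class and state at receiver $k$ lie in $Q_\ell$. Let $Z$ consist of that receiver's side information and all the $X_{\ell,S_\ell^c}$. Then $H(X|Z)$ is $nT$ times the right side of (14). By Fano's inequality,

$$\begin{aligned}H(X|Z)-o(nT)&\le I(X;F_1,\dots,F_L|Z)\\&\le\sum_\ell\big[H(F_\ell|S_\ell,X_{\ell,S_\ell^c})-H(F_\ell|X_\ell)\big]=T\sum_\ell\mathbb E\varphi_\ell(S_\ell).\end{aligned}$$

The second inequality holds because, given $X$, the messages are independent of each other and of $Z$. The set $S_\ell$ is independent of $(X,F_\ell)$ and is distributed as $S_x$ with $x_j=\sum_{\sigma:(j,\sigma)\in Q_\ell}\pi_{kj}(\sigma)$. Dividing by $nT$ and taking the limit proves (14).

*The allocation.* We use Edmonds' greedy theorem [11]. Let $G$ be a nondecreasing set function with $G(\emptyset)=0$, let $\gamma\ge0$, and write $y(Q)$ for the sum of $y$ over $Q$. The integral $\int_0^\infty G(\{\gamma>\theta\})\,d\theta$ equals

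- the maximum of $\gamma\cdot y$ over $y\ge0$ with $y(Q)\le G(Q)$ for all $Q$, if $G$ is submodular;
- the minimum of $\gamma\cdot y$ over $y$ with $y(Q)\ge G(Q)$ for all $Q$, if $G$ is supermodular.

Consider arrays $y=(y_{\ell\omega})\ge0$. Let $\mathcal P$ be the set of arrays with $\sum_{\omega\in Q}y_{\ell\omega}\le G_\ell(Q)$ for all $\ell,Q$. Let $\mathcal D$ be the set of arrays with $\sum_{\ell\in\mathcal L}y_{\ell\omega}\ge\pi(\omega)H_\omega(\mathcal L)$ for all $\omega,\mathcal L$.

Both sets are convex, $\mathcal P$ is compact, and $\mathcal D$ is closed and upward closed. If they were disjoint, some $\gamma\ge0$ would satisfy $\max_{\mathcal P}\gamma\cdot y<\min_{\mathcal D}\gamma\cdot y$. By the greedy theorem, integrating (14) over $\theta$ with $Q_\ell=\{\omega:\gamma_{\ell\omega}>\theta\}$ gives the opposite inequality. So there is a $y\in\mathcal P\cap\mathcal D$.

Put $\alpha_\ell(k,\omega)=y_{\ell\omega}/\pi(\omega)$. States of probability zero do not affect the demands and receive the rates $H(A_{\ell j})$. Then (1) holds.

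The function $g_\ell(z)-\sum_\omega\alpha_\ell(k,\omega)z_\omega$ is nonnegative at the vertices of its box and concave in each coordinate. It is therefore nonnegative throughout the box. By (2) and the monotonicity of $f_\ell$, we get $W_{\ell k}\le f_\ell$. Doing this for every $k$ completes the proof. ∎

### Proof of Lemma 2

Discard the pieces of mass zero. By the definition of the masses,

$$W_k(x)-C(x)=\int_0^\infty\bar u_k(\theta;x)\,d\theta. \tag{15}$$

The function $\Phi$ is continuous, since decreasing rearrangement is continuous in the supremum norm. Suppose that $\Phi-f$ has a positive maximum on the cube, and let $x$ be a maximizer of largest Euclidean norm. Let $\tau_k$ be the length of the support of $\bar u_k(\cdot\,;x)$. By symmetry, assume that $\tau_1\ge\tau_2$.

Call a piece *partial* if $0<u_I(x)<1$. If receiver 1 had no partial piece, then $\bar u_1=1$ on the support of $\bar u_2$, and (15) would give $\Phi(x)=W_1(x)\le f(x)$. So the set $J$ of classes containing a partial piece of receiver 1 is nonempty. For $j\in J$, we have $0<x_j<p_{1j}$.

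Put $d_j=p_{1j}-x_j$ for $j\in J$ and $d_j=0$ otherwise. For small $|\varepsilon|$, the point $x^\varepsilon=x+\varepsilon d$ lies in the cube. We show that $\Phi(x^\varepsilon)$ is affine near $\varepsilon=0$.

First, $W_1(x^\varepsilon)$ is affine, because $x_j<p_{1j}$ for $j\in J$.

Second, the values $u_I$ of the pieces of receiver 2 do not change. Only the classes $j\in J$ need checking.

- If $p_{1j}\le p_{2j}$, the partial piece of receiver 1 is long, so $a_{1j}>a_{2j}$. Receiver 2 can then have only the short piece $(j,p_{1j},p_{2j})$, whose value is 0 near $x$.
- If $p_{1j}>p_{2j}$, receiver 2 can have only a long piece, and only if $a_{2j}>a_{1j}$. In that case the partial piece of receiver 1 is $(j,p_{2j},p_{1j})$, so $x_j>p_{2j}$. The value of receiver 2's piece is then 1 near $x$.

Thus $\bar u_2$ is constant in $\varepsilon$, and by (15) so is $W_2-C$.

Third, every partial piece of receiver 1 satisfies

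$$1-u_I(x^\varepsilon)=(1-\varepsilon)\big(1-u_I(x)\big).$$

These pieces keep their order, including ties. The pieces of receiver 1 with value 1 belong to classes outside $J$ and do not change. Those with value 0 remain below all the others for small $|\varepsilon|$. So the same layout remains valid on $[0,\tau_1)$, and $\bar u_1(\theta;x^\varepsilon)$ is affine in $\varepsilon$ there. Since $\bar u_2$ vanishes beyond $\tau_2\le\tau_1$, the integral of $\bar u_1\bar u_2$ is affine too.

Hence $\Phi(x^\varepsilon)$ is affine. Since $d\ge0$, the function $f(x^\varepsilon)$ is concave. Their difference is convex and has an interior maximum at $\varepsilon=0$, so it is constant near 0. Both $x^\varepsilon$ and $x^{-\varepsilon}$ are then maximizers, and one of them has larger norm than $x$. This contradicts the choice of $x$. ∎

### Proof of Theorem 3

*Achievability.* Allocate the rate $a_{\ell kj}$ in the state where receiver $k$ does not overhear the frame, and zero in the other state. Fix a sender and drop $\ell$. The demands are the functions $W_k$ of (10). Define $C$ by (10) with the given $c_j$, and let

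$$\rho=W_1+W_2-C-\sum_{I,I'}\mu(I,I')u_Iu_{I'} .$$

Write $w(I)$ for the mass of a piece. Then $W_k-C$ is the sum of $w(I)u_I$ over the pieces of receiver $k$. By condition 2 and $u_I\le1$, the last sum in $\rho$ is at most $W_k-C$ for both $k$. Hence $\rho\ge\max(W_1,W_2)$.

When $p_{1j}\ne p_{2j}$, exactly one receiver has a short piece in class $j$. Therefore

$$W_1+W_2-C=\sum_Iw(I)v_I+\sum_{j:p_{1j}=p_{2j}}c_j\min(x_j,q_j),$$

where the first sum runs over the pieces of both receivers. By condition 2 again, $\rho$ is the sum of

$$\sum_{I,I'}\mu(I,I')\big(v_I+v_{I'}-u_Iu_{I'}\big)$$

and a nonnegative combination of functions $\min(x_j,s)$. It is representable by lemma 1, and theorem 1 gives (7) and (8).

*Converse.* Take the allocation and the functions $f_\ell$ from theorem 2. Let $a_{\ell kj}$ be the allocated rate in the state where the frame is not overheard, and put $c_{\ell j}=\min(a_{\ell1j},a_{\ell2j})$. Condition 1 holds. By (2),

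$$f_\ell(x)\ge W_{\ell k}(x)\ge\sum_ja_{\ell kj}\min(x_j,p_{kj}).$$

The rate bound in (5) now gives (7). Lemma 2 gives $\Lambda_\ell\ge f_\ell(e_\ell)\ge\Phi(e_\ell)$. Taking $\mu_\ell$ from (9) at $x=e_\ell$ satisfies condition 2 and turns this inequality into (8). ∎
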